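\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[UKenglish]{babel}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Collusion Without Indifference\\
\vspace{.1in}
\large Private Monitoring, Gradient Learning, and a Strict Folk Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a Folk Theorem in strict equilibria for repeated games with noisy private monitoring. Each player's signal depends on the actions, on an unobserved common shock and on independent noise. For generic monitoring of this form with enough signals, and under the usual full-dimensionality condition, every feasible payoff vector above the pure minmax values is approximated by a strict equilibrium in pure finite-recall strategies. One profile works for all high discount factors, and it uses no cheap talk, randomisation device or clock. The noise may be arbitrarily large and the shock arbitrarily weak, although with no shock strict equilibria can only repeat stage-game equilibria. As a consequence, projected gradient, replicator and log-barrier dynamics satisfy a Folk Theorem under private monitoring.
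\end{abstract}

\section{Introduction}

Pricing algorithms can learn to collude \citep{calvano}. In many markets, however, they cannot see each other's prices. A firm that negotiates discounts in private observes only its own sales, which depend on its rivals' prices, on the state of demand and on luck. This is the problem of secret price cutting posed by \citet{stigler}, and it is the leading example of a repeated game with private monitoring.

\citet{source} show that gradient learners with finite recall are attracted to strict equilibria. They deduce a Folk Theorem for learning under perfect monitoring and, in a later version of their paper, under public monitoring. They leave private monitoring open, and the obstacle lies in equilibrium theory. Without communication, the known Folk Theorems with substantial private noise keep a player exactly indifferent between rewarding and punishing her opponents. She must break this indifference in the way that her opponents' incentives require, and a learner who follows her own payoff has no reason to do so.

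The reliance on indifference has a good reason. If signals are independent conditional on the actions, then under pure strategies a player's signals tell her nothing about what the others have seen, and she cannot strictly prefer to react to them \citep{mat91}. If signals are almost public, strict incentives can be borrowed from the public-monitoring game \citep{mm}. Between these two cases, it has not been known how much cooperation strict incentives can sustain.

Our contribution is to show that an unobserved common shock, however weak, restores the whole Folk Theorem. For any number of players and generic monitoring with such a shock and enough signals, we approximate every feasible and strictly individually rational payoff vector by a \emph{strict} equilibrium (Theorem~\ref{thm:folk}). The strategies are pure and have finite recall, and they are strict against all deviations, including those with unbounded recall. In particular, a player strictly prefers her prescribed action after every sequence of signals, however unlikely. These equilibria attract the $q$-replicator dynamics, which gives a Folk Theorem for learning under private monitoring (Theorem~\ref{thm:learn}).

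\subsection{Relation to the Literature}

To our knowledge, this is the first Folk Theorem in strict equilibria, without communication, for private monitoring that is neither almost perfect nor almost public. The Folk Theorems of \citet{piccione}, \citet{ev}, \citet{mat04}, \citet{ho06,ho09} and \citet{sugaya} rely on indifference, and \citet{heller} shows that belief-free equilibria are evolutionarily unstable. Sugaya's theorem is the most general. It covers more monitoring structures than ours, whereas we obtain strictness, finite recall and independence of the discount factor. Unobserved common shocks already appear in \citet{mat04}.

Strict incentives have been obtained in other settings. \citet{mm} and \citet{mo} treat almost-public monitoring, the latter proving a Folk Theorem when it is also almost perfect. \citet{ps} give a method for verifying finite-state equilibria. \citet{mop} prove a Folk Theorem in uniformly strict equilibria when players can send public messages. On the negative side, \citet{blackwell} consider profiles that are equilibria at all high discount factors. They show that under conditionally independent monitoring only static play survives, in a class of games that includes the prisoner's dilemma.

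Several of our tools are borrowed. Review phases go back to \citet{radner} and \citet{mat04}. Blocks in which one player's state controls another's payoff are due to \citet{ho06}. From that paper and from \citet{sugaya} we take the idea that a player who sees something unexpected should believe that she has been made indifferent. Randomised statistics with a controlled distribution are used by \citet{fghs} and \citet{sugaya}. We elicit signals by the quadratic score of \citet{brier}, exploiting correlation as in \citet{cm} and \citet{km}. Secrecy and commitment from noise come from \citet{wyner} and \citet{ck}. Local checks of a computation come from \citet{cook}, and our self-checking computation is in the spirit of \citet{gacs}. Marking time with action patterns follows \citet{bcs}.

There are two technical contributions. The first is a review procedure that reads very few signals and remains almost optimal for a player who remembers all of hers. The second is a way of making such a procedure exactly and strictly optimal, using only the stage-game actions.

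\section{The Game Model}

The stage game $G$ has players $N=\{1,\dots,n\}$, $n\ge2$, finite action sets $A_i$ and payoff functions $u_i:A\to\mathbb R$, where $A=\prod_iA_i$. Every player has at least two actions, and we name two of them $0$ and $1$. Players are indexed modulo $n$.

\subsection{The Repeated Game}

In each period the players choose a profile $a\in A$. A \emph{shock} $\omega$ is then drawn from a distribution $\mu$ on a finite set $\Omega$, independently of $a$ and of the past. Given $(a,\omega)$, the players receive independent private signals $z_i\in Z_i$ with distributions $f_i(\cdot\mid a,\omega)$, where each $Z_i$ is finite. Player $i$ sees only her \emph{observation} $y_i=(a_i,z_i)$. We write $f_i(\cdot\mid a)=\sum_\omega\mu(\omega)f_i(\cdot\mid a,\omega)$ and extend both kernels linearly to distributions.

A private history is a finite sequence of observations, and a pure strategy $\sigma_i$ assigns an action to each private history. The strategy has \emph{$\ell$-recall} if, at histories of length at least $\ell$, it depends only on the last $\ell$ observations. The payoffs in the repeated game $\Gamma(\delta)$ are
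\[
V_i(\sigma)=(1-\delta)\,\E_\sigma\Big[\sum_{t\ge1}\delta^{t-1}u_i(a^t)\Big].
\]

\begin{definition}[Regular monitoring]
Monitoring is \emph{regular} if the following hold for every player $i$.
\begin{enumerate}[label=(R\arabic*)]
\item The distributions $\mu$ and $f_i(\cdot\mid a,\omega)$ have full support.
\item For each $a_i$, the vectors $f_i(\cdot\mid a_i,a_{-i},\omega)$, indexed by $(a_{-i},\omega)$, are linearly independent.
\item $f_i(z_i\mid a_i,a_{-i})\ne f_i(z_i\mid a_i,a'_{-i})$ whenever $a_{-i}\ne a'_{-i}$.
\item For each $a_{-i}$, the number
\[
p_i(a_i,z_i;a_{-i})=\Prob\big(z_{i+1}=z_{i+1}^1\ \big|\ a,\ z_i,\ z_j\in\{z_j^0,z_j^1\}\text{ for all }j\ne i\big)
\]
is different for different $(a_i,z_i)$. Here $z_j^0,z_j^1$ are two fixed distinct signals in each $Z_j$.
\end{enumerate}
\end{definition}

Condition (R2) says that actions and shocks are statistically identifiable from a player's own signal. Condition (R4) says that different observations lead to different forecasts of a neighbour's signal. Neither imposes a lower bound on accuracy or on correlation.

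\begin{proposition}\label{prop:generic}
Let $\mu$ have full support, $|\Omega|\ge2$ and $|Z_i|\ge|A_{-i}|\,|\Omega|$ for all $i$. Then the regular kernels $(f_i)_{i\in N}$ contain an open dense set of full measure.
\end{proposition}

For example, a duopoly with two prices, two states of demand and four levels of sales is generically regular.

\section{Solution Concepts}

A private history is \emph{consistent} with $\sigma_i$ if each action in it is the one that $\sigma_i$ prescribed. By (R1), these are exactly the histories that have positive probability under $\sigma_i$, whatever the other players do. Two pure strategies are \emph{equivalent} if they have the same consistent histories. Equivalent strategies induce the same play against all opponents.

\begin{definition}[Strict equilibrium]
A pure profile $\sigma$ is a \emph{strict equilibrium} of $\Gamma(\delta)$ if $V_i(\sigma_i',\sigma_{-i})<V_i(\sigma)$ for every $i$ and every pure strategy $\sigma_i'$ that is not equivalent to $\sigma_i$.
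\end{definition}

The deviation may have unbounded recall. The definition is therefore more demanding than the $\ell$-recall strict equilibrium of \citet{source}.

Let $\tilde u_i=\min_{a_{-i}}\max_{a_i}u_i(a)$ be the pure minmax value. The set of feasible and strictly individually rational payoffs is
\[
\tilde W=\{w\in\operatorname{conv}u(A):w_i>\tilde u_i\text{ for all }i\}.
\]

\section{Strict Equilibria: Construction and Results}

Our equilibria are played in long blocks. The continuation payoff of player $i$ is governed by one bit held by player $i+1$, her \emph{controller}. The controller updates this bit so as to offset $i$'s stage payoffs. This leaves $i$ almost indifferent among the ways of playing that arise in equilibrium. We then add small rewards that single out one of them, which raises three difficulties.

First, a player must strictly prefer to act on her true signals. She uses only a small random sample of them, and she spells out each sampled signal in her actions before using it. Each such report is scored as a forecast of her controller's simultaneous report.

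Second, sampling needs randomness, and the reports must stay secret for a while. A player obtains coins by taking parities of many reported signals. The others see her actions with noise, so they learn almost nothing about these parities. She uses some of the coins to encrypt her later reports.

Third, the rewards are computed by the controller, who needs strict incentives to compute them correctly. This threatens an infinite regress. Each player therefore writes out her whole calculation in her actions, and her own controller tests one randomly chosen line. The work needed for such a test barely depends on the length of the calculation tested, and this closes the regress.

The construction has one large parameter $\lambda$. A block lasts more than $2^\lambda$ periods, of which only polynomially many are spent on reports and calculations. Every deviation costs at least $e^{-O(\lambda)}$, while all approximation errors are at most $e^{-c\lambda^2}$.

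\subsection{Main Results: Strict Equilibria}

All proofs are in Appendix~\ref{app}.

\begin{theorem}[Strict Folk Theorem]\label{thm:folk}
Suppose that monitoring is regular and $\tilde W$ has nonempty interior. For every $\eps>0$ there are $\ell\in\mathbb N$ and $\delta^*<1$ with the following property. For every $w\in\tilde W$ there is a profile $\sigma$ of pure $\ell$-recall strategies such that, for all $\delta\in(\delta^*,1)$, $\sigma$ is a strict equilibrium of $\Gamma(\delta)$ and $\|V(\sigma)-w\|\le\eps$.
\end{theorem}

The payoff set is the largest possible, because against pure strategies and a known action profile a player secures $\tilde u_i$, in the sense that $\tilde W$ is the set obtained for pure strategies under perfect monitoring. The shock cannot be dropped, as the following version of the result of \citet{mat91} shows.

\begin{proposition}\label{prop:anti}
Suppose that $|\Omega|=1$ and (R1) holds. Then, for every $\delta$, every strict equilibrium of $\Gamma(\delta)$ plays a Nash equilibrium of $G$ in every period.
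\end{proposition}

In the prisoner's dilemma, therefore, an arbitrarily small common shock enlarges the limit set of strict equilibrium payoffs from a single point to all of $\tilde W$.

\section{$q$-Replicator: Dynamics and Results}

We use the episodic learning model of \citet{source}. Player $i$ holds a distribution $\pi_i$ over her finitely many pure $\ell$-recall strategies $e$. For $q_i\ge0$, with $0^0=1$, her $q$-gradient has coordinates
\[
v_{i,e}(\pi)=\pi_{i,e}^{q_i}\big(V_i(e,\pi_{-i})-\bar V_i(\pi)\big),
\qquad
\bar V_i(\pi)=\frac{\sum_{e}\pi_{i,e}^{q_i}V_i(e,\pi_{-i})}{\sum_{e}\pi_{i,e}^{q_i}} .
\]
The values $q_i=0,1,2$ give projected gradient, replicator and log-barrier dynamics. We allow players to use different values. After episode $t$ the profile is updated by
\[
\pi_{t+1}=\operatorname{proj}\big(\pi_t+\gamma\gamma_t\hat v_t\big),
\]
where $\operatorname{proj}$ is the Euclidean projection onto the product of the simplices and $\hat v_t$ estimates $v(\pi_t)$. Conditional on the past, we assume that the bias of $\hat v_t$ has norm at most $b_t$ and that its second moment is at most $s_t^2$, for deterministic positive sequences with
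\begin{equation}\label{eq:steps}
\sum_t\gamma_t=\infty,\qquad\sum_t\gamma_tb_t<\infty,\qquad\sum_t\gamma_t^2s_t^2<\infty .
\end{equation}
Let $\Psi(\sigma)$ be the set of profiles in which each $\pi_i$ is supported on strategies equivalent to $\sigma_i$.

\subsection{Main Results: $q$-replicator}

\begin{theorem}[Folk Theorem for learning]\label{thm:learn}
Under the assumptions of Theorem~\ref{thm:folk}, let $\eps>0$ and $w\in\tilde W$, and take $\ell$, $\sigma$ and $\delta>\delta^*$ from that theorem. There is a neighbourhood $\mathcal U$ of $\Psi(\sigma)$ such that, for every $\eta>0$, every small enough $\gamma>0$ and every $\pi_0\in\mathcal U$,
\[
\Prob\big(\operatorname{dist}(\pi_t,\Psi(\sigma))\to0\big)\ge1-\eta .
\]
On this event, $V(\pi_t)$ converges to a vector within $\eps$ of $w$.
\end{theorem}

The passage from strictness to local convergence follows \citet{giannou} and \citet{source}. It is short under (R1), and we include it for completeness.

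\section{Remarks}

\textbf{On sequential rationality.} Under full support, every Nash equilibrium has the same outcome as a sequential equilibrium, obtained by changing a player's behaviour only after her own deviations \citep{sekiguchi}. The outcomes learnt in Theorem~\ref{thm:learn} are thus also equilibrium outcomes for fully rational players.

\textbf{On the form of the monitoring.} For fixed signal sets, (R2) limits the rank of the correlation between signals, so regular structures are not generic among all joint distributions. They do, however, approximate every finite monitoring structure once rare signals are added. Any such structure is a function of $a$ and of an exogenous shock that lists a signal profile for each $a$, and Proposition~\ref{prop:generic} applies after the signal sets are enlarged. Moreover, for fixed $\delta$ the game among $\ell$-recall strategies is finite, with payoffs continuous in the signal distribution. Local convergence to $\Psi(\sigma)$ therefore persists for all nearby joint distributions on the same signal sets, whatever their form.

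\textbf{On what is not claimed.} The recall and patience that our proof needs are very large, and the losses from deviating are very small. The theorems establish that collusive outcomes are stable. They say nothing about how often learners find them.

\section{Directions for future work}

\subsection{Other Monitoring Structures and Payoffs}
We use (R2) to obtain estimates that remain unbiased given everything an opponent has seen. We do not know whether Theorem~\ref{thm:folk} holds for generic joint distributions of full rank. We also do not know whether private signals can support strict equilibria with payoffs down to the mixed minmax values.

\subsection{$Q$-learning}
Under private monitoring, a player's recent observations are not a Markov state, and $Q$-values indexed by them need not be continuation values. Our results therefore do not cover $Q$-learning.

\section{Conclusion}

When private signals share a common shock, the Folk Theorem does not need indifference. It holds in strict equilibria with finite recall, and these equilibria attract gradient learners. Keeping prices secret may make collusion harder to discover, but in the markets covered here it does not make collusion unstable.

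\appendix
\section{Proofs}\label{app}

\subsection{Proof of Proposition~\ref{prop:generic}}

On the set of kernels with full support, (R2)--(R4) hold as soon as finitely many rational functions of the entries do not vanish. It suffices to show that none of these functions is identically zero. This is clear for (R2), where we take a maximal minor, and for (R3).

For (R4), fix $i$, $a_{-i}$, two different observations $(a_i,z_i)$ and $(a_i',z_i')$, and two shocks $\omega^0\ne\omega^1$. For $j\ne i$, let $\{z_j^0,z_j^1\}$ have probability $1/2$ under every $(a,\omega)$. Let the share of $z_{i+1}^1$ in this pair be $2/3$ under $\omega^1$ and $1/3$ otherwise. Choose $f_i$ so that the first observation nearly reveals $\omega^1$ and the second nearly reveals $\omega^0$. The two values of $p_i$ are then close to $2/3$ and $1/3$. \qed

\subsection{The Review Stage}\label{sec:review}

Sections~\ref{sec:review}--\ref{sec:complete} prove Theorem~\ref{thm:folk}. The set $\tilde W$ is bounded and convex with nonempty interior, so finitely many interior points form an $\eps/2$-net of it. It therefore suffices to treat a single interior point $w$, which we now fix.

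\textbf{Conventions.} Norms of distributions are $\ell^1$ norms, and we identify a point with its point mass. When player $i$ is under discussion, $k=i+1$ denotes her controller. Constants depend only on $G$, the monitoring and $w$, and $\lambda$ is a large even integer. A quantity is \emph{negligible} if its absolute value is at most $e^{-c'\lambda^2}$ for a constant $c'>0$ and all large $\lambda$, uniformly over histories and strategies. We write $\approx$ for equality up to a negligible error. A negligible quantity remains negligible when multiplied by $e^{O(\lambda)}$.

By (R2), each player $j$ has, for every $\varphi:A\times\Omega\to\mathbb R$, an \emph{estimate} $\hat\varphi(y_j)$ with
\begin{equation}\label{eq:est}
\sum_{z_j}f_j(z_j\mid a,\omega)\,\hat\varphi(a_j,z_j)=\varphi(a,\omega)\qquad\text{for all }a,\omega .
\end{equation}
We choose $\varphi\mapsto\hat\varphi$ to be linear, with $\hat1=1$.

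In this subsection only, the players have private fair coins, all tossed at the start. For each $i$, the controller holds a bit $x_i$, the \emph{state} of $i$. All probabilities are conditional on $x=(x_i)_i$.

\textbf{Paths.} Choose $g>0$ with $w+[-7g,7g]^n\subset\tilde W$. In particular, $\tilde u_i\le w_i-7g$. For each $x\in\{0,1\}^n$, choose a sequence of profiles $a^1(x),a^2(x),\dots$ with a common period $M_0$, whose average payoff to each $i$ is at least $w_i+6g$ if $x_i=1$ and at most $w_i-6g$ if $x_i=0$. Put $\bar u=\max_{i,a}|u_i(a)|$ and $\eps_1=\min\{1,g/(2\bar u)\}$. Choose an integer $M\ge4\bar u(n+M_0+1)/g$ and a power of two $J\ge2\bar u/g$.

\textbf{Steps and samples.} The review stage consists of $J$ \emph{rounds}, each with $n$ \emph{talk steps} followed by $M$ \emph{path steps}. A step consists of $\lambda^2$ \emph{segments}, a segment of $2^\lambda$ \emph{cells}, and a cell of $\lambda^2$ consecutive periods. The stage thus lasts $T_0=J(n+M)\lambda^42^\lambda$ periods. In each segment, each player picks one cell uniformly; its $\lambda$-bit number is her \emph{reading address}. Her $\lambda^4$ observations in these cells form her \emph{sample} of the step.

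Suppose that $j$ plays a constant action $a_j$ in a step, and let $\hat f$ be the empirical distribution of the signals in her sample. She finds a profile $b$ with $b_j=a_j$ \emph{plausible} if
\[
\Lambda_j(b):=\max_{\beta}\sum_z\hat f(z)\log\frac{f_j(z\mid a_j,\beta)}{f_j(z\mid b)}\le c .
\]
Here $\beta$ ranges over profiles of independent mixed actions of the other players on a \emph{grid}, meaning that all probabilities are multiples of $2^{-d}$. Her sample is \emph{accurate} if $\|\hat f-f_j(\cdot\mid\alpha)\|\le\zeta$, where $\alpha$ is the empirical distribution of the action profiles over the whole step.

\begin{lemma}\label{lem:const}
The constants $c,\eps_2,\zeta>0$ and $d\ge1$ can be chosen so that the following hold.
\begin{enumerate}[label=(\alph*)]
\item Two profiles that differ in exactly one other player's action are never both plausible.
\item Let $\alpha$ be a product distribution and let the sample be accurate. Then $b$ is plausible if $\|\alpha-b\|\le2\eps_2$, and only if $\|\alpha-b\|<\eps_1$.
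\item If the sample is accurate, then averaging the estimates \eqref{eq:est} over it gives each marginal of $\alpha$ to within $\eps_2$, and each $u_i(\alpha)$ to within $g$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $b,b'$ as in (a), their midpoint lies on the grid. Hence
\[
\frac{\Lambda_j(b)+\Lambda_j(b')}2\ge\min_z\log\frac{f_j(z\mid b)+f_j(z\mid b')}{2\sqrt{f_j(z\mid b)f_j(z\mid b')}},
\]
which is positive by (R3). So (a) holds for small $c$.

The relative entropy of $f_j(\cdot\mid\alpha)$ with respect to $f_j(\cdot\mid b)$ is continuous in $\alpha$. By (R2) it vanishes only at $\alpha=b$. Decrease $c$ so that it is at least $2c$ when $\|\alpha-b\|\ge\eps_1$. Choose $\eps_2$ so that it is at most $c/2$ when $\|\alpha-b\|\le2\eps_2$. For a product $\alpha$, Gibbs' inequality and continuity show that $\Lambda_j(b)$ is within $c/2$ of this relative entropy once $d$ is large and $\zeta$ is small. This gives (b). Part (c) follows from \eqref{eq:est} for small $\zeta$.
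\end{proof}

\textbf{Rules of a round.} In talk step $i$, whatever has happened before, player $i+1$ plays $x_i$ and the others play $0$. Each player starts the round \emph{calm}. For a calm player, the \emph{legal} profiles are as follows.
\begin{itemize}
\item In talk step $i$, they are the profiles, consistent with her own action, in which $i+1$ plays $0$ or $1$ and the others play $0$.
\item In path step $s$, the only one is $a^s(\hat x)$, where $\hat x$ is read from the profiles she accepted in the talk steps.
\end{itemize}
After each step, a calm player marks as a \emph{suspect} every other player whose estimated marginal is further than $\eps_2$ from each of his legal actions. She then \emph{accepts} the plausible legal profile if there is one. Otherwise she stops being calm for the rest of the round. In a path step, a calm player plays her part of the legal profile. A player who is not calm plays her part of a fixed profile that minmaxes her first suspect. A fixed rule covers ties and the case of no suspect.

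\textbf{Wild rounds.} With probability $\eta_0$, a small power of $1/2$ fixed below, a player is \emph{wild} in one uniformly chosen round. In that round she ignores the rules above. For each step she draws a \emph{base action} and a mixed action on the grid, each possibility having a fixed positive dyadic probability. In each segment she also draws a uniform \emph{special address}. In the cell with that address she plays independent draws from the mixed action, and elsewhere she plays the base action. These draws are independent of each other and of her reading addresses.

\textbf{Flags.} From each sampled observation $y_j$, player $j$ draws a symbol $o\in\Omega$ with probability $(1-\theta_0)/|\Omega|+\theta_0\hat\varphi_o(y_j)$, where $\varphi_o=\one\{\omega=o\}$. The constant $\theta_0>0$ is small enough for these to be probabilities, and they are rounded to $\lambda^2$ binary digits. By \eqref{eq:est}, up to rounding, the law of $o$ given $(a,\omega)$ does not depend on $a$. Write the empirical distribution of her symbols in a step as $(1-\theta_0)/|\Omega|+\theta_0\hat\mu$. She \emph{passes the shock test} in that step if $\|\hat\mu-\mu\|\le\zeta/4$. Her \emph{flag} is $1$ if she is wild in some round or fails some shock test, and $0$ otherwise.

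Let $F_i=1$ if some player other than $i$ has flag $1$, and $F_i=0$ otherwise. Let $\bar F=1-(1-\eta_0)^{n-1}$. The controller's estimate of $i$'s total payoff in the stage is $\hat U_i=2^\lambda\sum\hat u_i(y_k)$, where the sum is over all observations in $k$'s samples.

We say that $i$ \emph{misjudges} a step if the same profile is played throughout the step and she finds it implausible.

\begin{lemma}\label{lem:round}
Consider a round in which all $j\ne i$ follow the rules, are not wild, and have accurate samples.
\begin{enumerate}[label=(\alph*)]
\item If $x_i=1$, and $i$ follows the rules, is not wild and misjudges no step, then her average payoff in the round is at least $w_i+5g$.
\item If $x_i=0$, then her average payoff in the round is at most $w_i-5g$, whatever she does.
\end{enumerate}
\end{lemma}

\begin{proof}
The players other than $i$ play constant actions in each step, so $\alpha$ is a product and Lemma~\ref{lem:const} applies. In (a), by induction, everyone accepts the true profile in every step. The path $a^s(x)$ is then played, and the bound follows from the choice of $M$.

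For (b), call the players $j\ne i$ honest. Profiles accepted by honest players in the same step are at distance less than $1$ from $\alpha$, so they coincide. Calm honest players therefore agree on $\hat x$. Since $k$ is honest, $\hat x_i=0$.

Consider the first step, if any, after which some honest player stops being calm. Up to and including this step, all honest players have played legal actions, so no honest player suspects another. By Lemma~\ref{lem:const}(b), the marginal of $i$ in this step is further than $2\eps_2$ from each of her legal actions. By Lemma~\ref{lem:const}(c), every honest player marks $i$ as a suspect. Hence every honest player who ever stops being calm minmaxes $i$.

The path steps thus fall into three consecutive groups. In the first, some honest player accepts, so $\|\alpha-a^s(\hat x)\|<\eps_1$ and $i$ earns at most $u_i(a^s(\hat x))+g/2$. The second has at most one step. In the third, $i$ earns at most $\tilde u_i$. Apart from at most $n+M_0+1$ steps, her average is therefore at most $w_i-6g+g/2$. The choice of $M$ gives (b).
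\end{proof}

The next lemma holds at every history of $i$, however unlikely her signals.

\begin{lemma}\label{lem:review}
Let all $j\ne i$ follow the rules. Let $h$ be a history of $i$ in the review stage, including her coins, along which she has followed the rules.
\begin{enumerate}[label=(\alph*)]
\item $\Prob(F_i=1\mid h)$ depends only negligibly on her continuation strategy. At the start of the stage it is $\approx\bar F$.
\item If $x_i=1$ and she continues to follow the rules, then $\Prob(F_i=0,\ \hat U_i<(w_i+3g)T_0\mid h)$ is negligible.
\item If $x_i=0$, then $\Prob(F_i=0,\ \hat U_i>(w_i-3g)T_0\mid h)$ is negligible for every continuation strategy.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), imagine that the symbols are drawn in every period, whether sampled or not. Up to rounding, their joint law in a period depends neither on the actions nor on the past. The variable $F_i$ is a function of these symbols, the others' reading addresses and who is wild. This proves the first claim. At the start of the stage, Hoeffding's inequality shows that each shock test fails with negligible probability, which proves the second. We prove (b) and (c) in three parts.

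\textbf{Part One: steps are balanced.} Let $\chi$ be the empirical distribution of $(a,\omega)$ over a step, with marginals $\alpha$ and $\bar\mu$. Call the step \emph{balanced} if
\[
\|\chi-\alpha\otimes\mu\|\le\|\bar\mu-\mu\|+\zeta/8 .
\]
The vector $\chi-\alpha\otimes\mu$ is the average of $a^t\otimes(\omega^t-\mu)$ over the step. Split it into the contribution of the periods in $h$ and that of the later periods. By Azuma's inequality, the second has norm at most $\zeta/32$ except with negligible probability given $h$. Suppose that this bound holds and that no $j\ne i$ is wild. In the first contribution, the profile is constant outside a fraction $2^{-\lambda}$ of the step. Its norm therefore exceeds that of its $\Omega$-marginal by at most $4\cdot2^{-\lambda}$, and the latter norm is at most $\|\bar\mu-\mu\|+\zeta/32$. Thus, given $h$, it has negligible probability that no $j\ne i$ is wild and some step is unbalanced.

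\textbf{Part Two: errors are rare when actions are fixed.} Say that $j\ne i$ \emph{errs} in a step if the step is balanced, $j$ passes the shock test, and her sample is not accurate. Suppose that all actions are fixed in advance, with $j$'s constant in the step. Condition on the shocks and on the signals of $i$. The $\lambda^2$ segments contribute independently to $j$'s sample. By Hoeffding's inequality, except with negligible probability,
\[
\|\hat f-f_j(\cdot\mid\chi)\|\le\zeta/4\qquad\text{and}\qquad\|\hat\mu-\bar\mu\|\le\zeta/8 .
\]
If the step is balanced and she passes the test, these give $\|\chi-\alpha\otimes\mu\|\le\zeta/2$, so her sample is accurate. Hence she errs with negligible conditional probability.

\textbf{Part Three: wild play is a better explanation than an error.} Fix a history $\bar h$ of $i$ covering the whole stage. Her strategy contributes a common factor to all outcomes compatible with $\bar h$. We may therefore compute probabilities given $\bar h$ as if her actions were fixed in advance. The rounds are then independent, given who is wild in which round.

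Fix a round. Let $\mathbf b$ assign a profile in $A_{-i}$ to each of its steps; there are boundedly many such $\mathbf b$. Let $L(\mathbf b)$ be the probability of $i$'s signals in the round if the others play $\mathbf b$ regardless of what they see. Let $L^*$ be the probability of these signals if all the others are wild in the round. Wild players play exactly $\mathbf b$ with probability bounded below, so $L(\mathbf b)=O(L^*)$.

Suppose now that none of the others is wild. The probability that $i$ gets these signals and the others play $\mathbf b$ is at most $L(\mathbf b)$. By Part Two, the probability that in addition some $j\ne i$ errs is at most a negligible multiple of $L(\mathbf b)$, and hence of $L^*$.

Next, suppose that $i$ follows the rules, is not wild in this round, and misjudges a step when the others play $\mathbf b$. Then some grid profile $\beta$ makes her sample of that step at least $e^{c\lambda^4}$ times as likely as $\mathbf b$ does. With probability at least a constant times $2^{-n\lambda^3}$, wild players use the base actions $\mathbf b$, use $\beta$ in exactly the cells that she reads in this step, and follow $\mathbf b$ in all other steps. Hence
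\[
L(\mathbf b)=O\big(2^{n\lambda^3}e^{-c\lambda^4}\big)L^*,
\]
which is again a negligible multiple of $L^*$.

The prior odds between ``no $j\ne i$ is wild'' and ``all $j\ne i$ are wild in this round'' are constant, and the other rounds are equally likely under both. We sum over $\mathbf b$ and over rounds. Given $\bar h$, it has negligible probability that no $j\ne i$ is wild and either some $j\ne i$ errs or, in case (b), $i$ misjudges a step outside her own wild round. Averaging over $\bar h$ gives the same bound conditional on $h$.

Outside these negligible events, $F_i=0$ implies that Lemma~\ref{lem:round} applies to every round, except at most one in case (b). By the choice of $J$, player $i$'s average payoff is at least $w_i+4g$ in case (b). It is at most $w_i-5g$ in case (c). By Lemma~\ref{lem:const}(c), $\hat U_i/T_0$ is within $g$ of this average.
\end{proof}

\subsection{The Strategies}\label{sec:strategies}

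We now define the pure profile $\sigma$.

\textbf{Reports and scores.} Fix a constant $D$ and injective codes $A_j\times Z_j\to\{0,1\}^D$ such that, for each $a_j$, the codes of $(a_j,z_j^0)$ and $(a_j,z_j^1)$ differ only in the last bit. We identify an observation with its code. A player \emph{reports} an observation by playing its code in $D$ consecutive periods, and all players report simultaneously. To report \emph{under seal}, she first adds $D$ unused coins to the code, modulo $2$.

Set $p_i(\tilde y;a_{-i})=2$ if the string $\tilde y$ is not a code. Let $\mathcal E_i$ be the event that $z_j\in\{z_j^0,z_j^1\}$ for all $j\ne i$. The \emph{score} of a string $\tilde y$ is
\[
B_i(\tilde y,y_{-i})=\one_{\mathcal E_i}\big(\one\{z_k=z_k^1\}-p_i(\tilde y;a_{-i})\big)^2-\hat\varphi(y_k),
\]
where $\varphi(a)$ is the expectation under $a$ of the first term with $\tilde y=y_i$. Thus
\begin{equation}\label{eq:score}
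\E[B_i(y_i,y_{-i})\mid a]=0\qquad\text{for every }a\in A .
\end{equation}

\textbf{Blocks.} After a short block $0$, described below, play proceeds in blocks of $T$ periods. Each has six phases.
\begin{enumerate}
\item \emph{Marker.} Everyone plays the word $(01)^{m}1$, where $m=2^{\lambda/2-2}$.
\item \emph{Coins.} In each of a sequence of \emph{coin periods} everyone plays $0$, and immediately reports the resulting observation without seal. The last bit she plays in that report is a \emph{raw bit}. Each \emph{coin} is the sum modulo $2$ of a separate group of $\lambda^2$ raw bits. The phase produces as many coins as the rest of the block needs, and each coin has only one use.
\item \emph{Look-back.} Each player takes $\lambda$ coins as her \emph{seed}. The seed addresses one period in each writing zone of the previous block, as defined below. She reports her observations in these periods under seal.
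\item \emph{Review.} The review stage is played with these coins. The state $x_i$ is $1$ if $k$'s last action in the previous block was $1$, and $0$ otherwise. Directly after each step, each player reports the observations in her sample under seal.
\item \emph{Flags.} Each player plays her flag for $\lambda^2$ \emph{flag periods}, and then reports her observations in them under seal.
\item \emph{Record.} Each player plays $R$ copies of her \emph{record}, a string of $K$ bits. In one last period, each controller $k$ plays the new state $x_i'$.
\end{enumerate}

The periods of a block are partitioned into \emph{zones}. Each coin period and each flag period is a \emph{play zone} on its own. In each segment, the $2^\lambda$ periods that occupy the same position in their cells also form a play zone. The remaining periods are \emph{writing periods}, and they form $R+2$ \emph{writing zones}. Zone $0$ consists of the marker and all reports, zones $1,\dots,R$ are the copies of the record, and zone $R+1$ is the last period.

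Thus each player reads exactly one period of each zone, and reports it once, before making any other use of its signal. Her \emph{address} for the zone is her reading address if the zone lies in a step, her seed in the next block if it is a writing zone, and a fixed string otherwise.

\textbf{Records.} The record of player $j$ lists the values at the $K$ nodes of a circuit of NAND gates. The inputs are the bits $\one\{a_j=1\}$ of her report periods in the block. From these the circuit recovers her coins and her unsealed reports. It then computes her addresses, the new state that she must play, and her prescribed actions in each play zone. The prescription for a zone consists of a base action, a special address and the action at that address, and it depends only on reports made before the zone. One node has the constant value $1$.

\textbf{Terms.} The following \emph{terms} of player $i$ are functions of the action profiles in the writing periods of the block. The weight $\kappa>0$ is fixed below.
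\begin{enumerate}[label=(T\arabic*)]
\item For each writing period, $-u_i(a)$, with a \emph{fine} of $1$ subtracted if $a_i\notin\{0,1\}$.
\item A fine of $1$ subtracted for each of the following checks that $i$'s bits violate:
\begin{itemize}
\item each marker bit is correct;
\item each input in copy $1$ equals the corresponding bit in zone $0$;
\item each bit of each other copy equals that of copy $1$;
\item each gate in copy $1$ is the NAND of its first argument in copy $2$ and its second argument in copy $3$;
\item the last action equals the new state in copy $1$.
\end{itemize}
\item For each coin or flag period, $-\hat u_i(y_k)$, where $y_k$ is $k$'s report on it.
\item For each play zone, $-\kappa\,\hat\psi(y_k)$, where $y_k$ is $k$'s report on it. Here $\psi(a)$ indicates that $a_i$ differs from the action prescribed to $i$ in the period that $k$ read.
\item For each zone reported on in the block, $-\kappa\,\one\{\text{all $n$ addresses are equal}\}\,B_i(\tilde y_i,y_{-i})$, where $\tilde y_i$ and $y_{-i}$ are the unsealed reports.
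\end{enumerate}
In (T3)--(T5) all data are taken from the players' records, and the term is zero if another player's report is not a code. Each of these terms needs $O(\lambda)$ bits. We let $R=O(\lambda)$ bound this number, and take the $r$-th bit from copy $r$. Every term then involves at most one period of each writing zone. Let $S_i$ be the sum of $i$'s terms.

Block $0$ has $R+2$ periods, one for each writing zone, in which everyone plays $0$. Its terms are (T1) and checks that $0$ is played.

Two terms have the same \emph{type} if they belong to the same player and are the same function of the profiles in the same zones. There are $O(\lambda)$ types, each with fewer than $2^{\lambda/2}$ terms when $K$ is polynomial in $\lambda$. The two halves of a seed name a type and a term of that type, so that each term is named by exactly one seed. The remaining seeds are \emph{void}. A seed addresses the periods of the term it names. In every other writing zone it addresses a \emph{default} period: the first marker period, the constant node, or the zone's only period. This assignment is the same for all players.

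\textbf{The new state.} To estimate a term, $k$ expands it as a sum of products of one-period functions and replaces each factor by its estimate \eqref{eq:est}. By linearity, the result does not depend on the expansion. Terms (T1)--(T3) involve boundedly many periods. A term (T4) or (T5) involves boundedly many bits and one test of equality of addresses, which is a product of $\lambda$ factors with at most $n$ bits each. Its estimate is therefore at most $\kappa e^{O(\lambda)}$ in absolute value, and can be computed with negligible error by a circuit of polynomial size. We fix $\kappa=e^{-O(\lambda)}$ so that these estimates are at most $1$ in absolute value, and so that the absolute values of the terms (T4) and (T5) always sum to at most $1/4$.

Let $\hat S_i$ be the sum of $k$'s estimates of all of $i$'s terms. Player $k$ evaluates only one of them. If her seed names a term of $i$ in the previous block, let $X_i$ be $2^\lambda$ times its estimate, and otherwise let $X_i=0$. Then $X_i=O(2^\lambda)$. For a uniform seed, the mean of $X_i$ is the previous block's $\hat S_i$.

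Let $\hat F_i=1$ if $k$'s own flag is $1$, or if for some $j\ne i,k$ her estimate of $\one\{a_j=1\}$ averages more than $1/2$ over the flag periods. Otherwise let $\hat F_i=0$. Choose a constant $C_0$ with $|w_iT-\hat U_i|\le C_0T$ always. Put $C=2(C_0+g)$ and $C_1=4(C_0+C)$. Choose $\eta_0$ so that $C\bar F\le g$, which implies $\bar F\le1/2$. Define
\[
\tau_i=w_iT-\hat U_i-(2x_i-1)CT(\hat F_i-\bar F),
\qquad
\bar\tau_i=\begin{cases}\min\{\tau_i,-gT\}&\text{if }x_i=1,\\ \max\{\tau_i,gT\}&\text{if }x_i=0.\end{cases}
\]
Using $\lambda^2$ further coins, $k$ sets $x_i'=1$ with probability
\begin{equation}\label{eq:flip}
x_i+\frac{\bar\tau_i+X_i}{C_1T},
\end{equation}
up to a negligible rounding error. Since $X_i=o(T)$, this number is bounded away from $0$ and $1$.

\begin{lemma}\label{lem:defined}
The construction is well defined with $K$ polynomial in $\lambda$, so that $T-T_0=o(T)$. Each $\sigma_j$ is equivalent to a strategy with $3T$-recall.
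\end{lemma}

\begin{proof}
We must show that a circuit of size $K$ can test records of length $K$. The number of sealed reports is polynomial in $\lambda$ and does not depend on $K$. The same is then true of the number of coins and of inputs, since reports in phase 2 use no coins. Each judgement in the review stage depends on boundedly many counts, each at most $\lambda^4$, so it can be read from a table of polynomial size. The rest is arithmetic to polynomially many digits.

To compute $X_i$, the circuit needs the seed, the number of terms of each type, and the reported observations. \emph{It does not need to know which periods the seed addresses.} The length $K$ therefore affects the circuit only through $T$ and the numbers of terms, which are wired in as integers of at most $2\lambda$ bits. One polynomial in $\lambda$ bounds the circuit size for all values of these integers, and we take $K$ to be this polynomial. This determines $T$ and the numbers of terms. These in turn determine the circuits, which we pad to exactly $K$ nodes. The circuits determine the checks and the periods addressed by each seed.

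For the second claim, note that $j$'s action depends only on her position in the block and her observations in the current and previous blocks. The rules are the same in all blocks from block $3$ on. Earlier histories are shorter than $3T$, so their length gives the date. It remains to find the position from a longer consistent history.

Any $4\lambda^2$ consecutive periods of a step contain a cell in which $j$'s action is constant. Outside markers and steps, a block has only polynomially many periods. Hence an alternating run of $2m$ actions must overlap the alternating part of a marker. If the run is followed by a repetition, it ends where that part ends. The word $(01)^m1$ thus occurs among $j$'s own actions only as the marker, and its last occurrence gives her position.
\end{proof}

By the choice of $C$ and $\eta_0$, and since $T-T_0=o(T)$, for large $\lambda$ we have $\bar\tau_i=\tau_i$ in each of the following cases:
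\begin{equation}\label{eq:noclip}
\hat F_i=1;\qquad x_i=1\text{ and }\hat U_i\ge(w_i+3g)T_0;\qquad x_i=0\text{ and }\hat U_i\le(w_i-3g)T_0 .
\end{equation}

\subsection{Incentives Within a Block}

Fix $i$ and let all other players follow $\sigma$. Player $i$ \emph{conforms} in a block if she follows the rules above, applied to her actual observations in the previous block. This makes sense even if she deviated in earlier blocks. By (R1), her beliefs at any private history are well defined and do not depend on her strategy.

\begin{lemma}\label{lem:coins}
Condition on all earlier blocks and on any private history of $i$ up to the end of phase 2. The density of the other players' coins with respect to the uniform distribution is $\approx1$.
\end{lemma}

\begin{proof}
Under this conditioning, the others' signal profiles in different coin periods are independent. Each such profile is related to only $D+1$ of $i$'s signals. By (R1), each of its values therefore has conditional probability bounded below by a constant. All values of the vector of the others' $n-1$ raw bits can occur, because the codes of $(0,z_j^0)$ and $(0,z_j^1)$ have different last bits. The law of this vector is thus a mixture that gives a constant weight $c''>0$ to the uniform distribution. A sum of $\lambda^2$ independent such vectors is uniform except with weight $(1-c'')^{\lambda^2}$. Different coins use different groups, and there are polynomially many.
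\end{proof}

Let $\Prob^*$ be the law obtained by replacing the others' coins by fresh fair coins at the end of phase 2. The lemma bounds a ratio of densities, so the bound survives further conditioning. Consider a quantity of size $e^{O(\lambda)}$ that depends on the others' observations in phase 2 only through their coins. Given any history of $i$ before phase 6, its expectations under $\Prob$ and $\Prob^*$ differ negligibly.

Under $\Prob^*$, the others' sealed reports are fair bits, independent of what they encode. They give $i$ no information before phase 6. Hence Lemma~\ref{lem:review} applies to phase 4, conditional on the earlier blocks.

Let $H_b$ be the list of all actions, shocks and signals in block $b$, and let $U_i$ be $i$'s undiscounted total payoff in that block. Define
\[
\Phi_i(H_b)=C_1Tx_i'+\hat S_i+Y_i,\qquad Y_i=-\kappa\sum_t\rho_t\,B_i(y_i^t,y_{-i}^t).
\]
The sum is over the writing periods of block $b$, and $\rho_t$ is the probability that $n$ independent uniform seeds are all equal and address $t$. We will show that $\Phi_i$ is nearly $i$'s continuation value, up to a constant.

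\begin{proposition}\label{prop:block}
For large $\lambda$, there is $\xi\ge e^{-O(\lambda)}$ such that the following hold.
\begin{enumerate}[label=(\alph*)]
\item If $i$ conforms in block $b\ge1$, then $\E[U_i+\Phi_i(H_b)\mid H_{b-1}]\approx w_iT+\Phi_i(H_{b-1})$.
\item Let $h$ be a private history at which $i$ acts in block $b\ge0$, and along which she has conformed since the start of that block. Every continuation that deviates at $h$ lowers $\E[U_i+\Phi_i(H_b)\mid h]$ by at least $\xi$, compared with conforming.
\end{enumerate}
\end{proposition}

\begin{proof}
We prove (b) in five parts, and obtain (a) at the end. Call a quantity \emph{neutral} if its expectation given $h$ depends only negligibly on $i$'s continuation.

\textbf{Part One: the record.} The signals of $k$ in the writing periods of block $b$ affect no action in that block. Given all its actions and shocks and all of $i$'s signals, they are independent with laws $f_k(\cdot\mid a^t,\omega^t)$. By \eqref{eq:est}, $\E[\hat S_i-S_i\mid h]=0$ for every continuation. By \eqref{eq:score}, periods after $h$ contribute nothing to the expectation of $Y_i$, so $Y_i$ is neutral. It therefore suffices to study
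\[
O_i=U_i+S_i+C_1Tx_i' .
\]

Fix any play up to the end of phase 5. Player $i$'s actions in phase 6 affect neither the others' actions in the block nor (T3), and (T1) cancels their effect on $U_i$. Suppose that she plays anything other than the correct copies and new state for her inputs. She then pays at least one additional fine, while (T4) and (T5) change by at most $1/2$ in total. So $O_i$ falls by at least $1/2$. This proves (b) when $h$ is in phase 6, and the same argument covers block $0$.

From now on $h$ precedes phase 6, and we may assume that her record is correct for her inputs. Define the estimation noise
\[
\nu_i=\sum_{\text{play zones }I}\Big(\sum_{t\in I}u_i(a^t)-|I|\,\hat u_i(y_k^I)\Big),
\]
where $y_k^I$ is the observation that $k$ reads in $I$. By \eqref{eq:flip}, $\E[O_i\mid h]$ is, up to a negligible error, the expectation given $h$ of
\begin{multline}\label{eq:decomp}
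w_iT+C_1Tx_i+X_i-(2x_i-1)CT(\hat F_i-\bar F)+(\bar\tau_i-\tau_i)\\
+\nu_i-(\text{fines in zone }0)+\textstyle\sum(\mathrm{T4})+\sum(\mathrm{T5}).
\end{multline}

\textbf{Part Two: the first line of \eqref{eq:decomp}.} The state $x_i$ is already determined. The variable $X_i$ is a function of $H_{b-1}$ and $k$'s seed. If $h$ is after phase 2, it is already determined as well. Otherwise the seed is uniform under $\Prob^*$, whatever $i$ does. So $X_i$ is neutral.

Under $\Prob^*$, given $h$ and the actions and shocks through the flag periods, $k$'s signals in those periods are independent with laws $f_k(\cdot\mid a^t,\omega^t)$. By \eqref{eq:est} and Hoeffding's inequality, $\hat F_i=F_i$ except with negligible probability. If the last step is over at $h$, then $F_i$ and $\hat U_i$ are determined, and the whole first line is neutral.

Otherwise we apply Lemma~\ref{lem:review} at $h$, or at the start of the review stage if $h$ is earlier. By part (a) of that lemma, the term containing $\hat F_i$ is neutral. By parts (b) and (c) and by \eqref{eq:noclip}, $\E[\bar\tau_i-\tau_i\mid h]\approx0$ if $i$ conforms. Now take any other continuation. When $x_i=1$ we have $\bar\tau_i\le\tau_i$. When $x_i=0$, part (c) gives $\bar\tau_i=\tau_i$ except with negligible probability. A deviation therefore raises the expectation of the first line by at most a negligible amount.

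\textbf{Part Three: actions in play zones.} Split each term (T5) into its \emph{truthful part}, obtained by replacing $\tilde y_i$ with $i$'s true observation at her address, and the remainder.

Fix a play zone $I$. If the step or single period containing $I$ is over at $h$, then its contributions to $\nu_i$, to (T4) and to the truthful part of (T5) are already determined. Otherwise we average over the others' addresses. For a zone in a step, these are uniform under $\Prob^*$, and independent of $h$ and of all actions and signals in the step. For a single period there is nothing to average. The three contributions become
\[
\sum_{t\in I}\big(u_i(a^t)-\hat u_i(y_k^t)\big),\qquad
-\frac{\kappa}{|I|}\sum_{t\in I}\hat\psi_t(y_k^t),\qquad
-\frac{\kappa}{|I|^{n-1}}B_i(y_i^{t_0},y_{-i}^{t_0}).
\]
Here $\psi_t(a)$ indicates that $a_i$ differs from the action prescribed in period $t$, and $t_0$ is the period at $i$'s address. Both are fixed before the zone begins.

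By \eqref{eq:est} and \eqref{eq:score}, each of $u_i(a^t)-\hat u_i(y_k^t)$, $\hat\psi_t(y_k^t)-\psi_t(a^t)$ and $B_i(y_i^t,y_{-i}^t)$ has mean zero given the past and $a^t$. Hence $\nu_i$ and the truthful parts for play zones are neutral. Up to a neutral quantity, (T4) charges $\kappa/|I|$ for each departure from the prescribed action in $I$.

It remains to consider the truthful parts for the look-back. They are functions of $H_{b-1}$ and the seeds, so they are neutral if $h$ is after phase 2. If $h$ is in phase 1 or 2, then $i$ can still influence her own seed. However, the others' seeds match hers with probability $O(2^{-\lambda})$, so she gains at most $O(\kappa\lambda2^{-\lambda})$ in this way.

\textbf{Part Four: reports.} Fix a report that is not complete at $h$; the earlier ones are truthful. Its remainder vanishes unless all addresses are equal and $\mathcal E_i$ occurs in the period $t$ that they address. Call this event $\mathcal M$. Put $p=p_i(y_i^t;a_{-i}^t)$, $\tilde p=p_i(\tilde y_i;a_{-i}^t)$ and $\iota=\one\{z_k^t=z_k^1\}$. On $\mathcal M$, the remainder is
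\[
-\kappa\big((\tilde p-p)^2+2(\iota-p)(p-\tilde p)\big).
\]
On $\mathcal M$, the first $D-1$ bits of each other player's code are determined by $a^t$. Moreover, the others make no use of their signals in period $t$ before this report. Given $a^t$, $z_i^t$ and $\mathcal M$, nothing that $i$ observes before choosing her last bit therefore carries information about $\iota$. By the definition of $p$ in (R4), the second summand has expectation zero given $h$. The expected remainder is thus
\[
-\kappa\,\E\big[\one_{\mathcal M}(\tilde p-p)^2\mid h\big].
\]
It is zero if she conforms, and it is never positive.

Suppose that $h$ lies inside this report and that she plays the wrong bit at $h$. Then $\tilde y_i\ne y_i^t$, and by (R4) $(\tilde p-p)^2$ is bounded below by a positive constant. In phase 2, $\Prob(\mathcal M\mid h)$ is bounded below by a constant, as in the proof of Lemma~\ref{lem:coins}. For a sealed report, the others' addresses for this zone and the signals that they read have so far been used only under seal. Under $\Prob^*$, their addresses therefore match hers with probability at least $2^{-(n-1)\lambda}$. Given this, $\mathcal E_i$ has probability bounded below by (R1). The false report thus costs at least a constant times $\kappa$ in phase 2, and at least a constant times $\kappa2^{-(n-1)\lambda}$ in later phases.

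\textbf{Part Five: adding up.} A conforming player pays no fines, no charges for actions and no costs for reports. Each of these is nonnegative for every continuation, and a deviation at $h$ incurs one of them.
\begin{itemize}
\item A wrong marker bit, or an action outside $\{0,1\}$ in a writing period, costs $1$.
\item A wrong action costs $\kappa$ in a coin or flag period, and $\kappa2^{-\lambda}$ in a step.
\item A wrong bit in a report costs the amount found in Part Four.
\end{itemize}
In phases 1 and 2 the cost is at least a constant times $\kappa$, which outweighs the gain of $O(\kappa\lambda2^{-\lambda})$ from Part Three. All other gains are negligible. So (b) holds with $\xi=\kappa2^{-n\lambda}$ for large $\lambda$.

For (a), repeat these calculations at the start of the block, conditioning on $H_{b-1}$, with $i$ conforming. Lemma~\ref{lem:coins} applies to every player, so the $n$ seeds are jointly uniform up to a negligible error. The expectation of $X_i$ is then $\approx\hat S_i(H_{b-1})$, and that of the look-back terms (T5) is $\approx Y_i(H_{b-1})$. The term $C_1Tx_i$ is the remaining part of $\Phi_i(H_{b-1})$. Apart from $w_iT$, all other summands of \eqref{eq:decomp} have negligible expectation, and $Y_i(H_b)$ has expectation zero.
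\end{proof}

\subsection{Proof of Theorem~\ref{thm:folk}}\label{sec:complete}

By Lemma~\ref{lem:defined}, we may take $\sigma$ to have $\ell$-recall with $\ell=3T$. We first show that play forgets its past quickly enough that the negligible errors do not accumulate.

Suppose that everyone conforms from block $b\ge1$ on. Given the $n$ seeds of block $b+1$ and the observations that they address, $H_{b+1}$ is independent of the earlier blocks. Consider the event that all these seeds equal a given void seed, that all new states in block $b$ are $0$, and that the signals in the $R+2$ default periods of block $b$ take given values. This event determines the seeds and the addressed observations. By Lemma~\ref{lem:coins}, \eqref{eq:flip} and (R1), it has probability at least some $\theta\ge e^{-O(\lambda)}$, whatever $H_{b-1}$ is. Hence any two values of $H_{b-1}$ give laws of $H_{b+1}$ at total variation distance at most $1-\theta$.

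Let $\mathcal V_b(H_b)$ be $i$'s expected discounted sum of payoffs from the start of block $b+1$ when everyone conforms. Put $\mathcal D_b=\mathcal V_b-\Phi_i$. Proposition~\ref{prop:block}(a) gives
\begin{equation}\label{eq:bellman}
\mathcal D_{b-1}(H)=w_iT+e_b(H)+\delta^T\,\E[\mathcal D_b(H_b)\mid H_{b-1}=H],\qquad|e_b|\le e^*.
\end{equation}
Here $e^*$ is the sum of a negligible quantity and a quantity that tends to zero as $\delta\to1$ for fixed $\lambda$. The second accounts for discounting within one block. Iterating \eqref{eq:bellman}, we obtain
\[
\max\mathcal D_b-\min\mathcal D_b\le\sum_{s\ge0}2e^*(1-\theta)^{\lfloor s/2\rfloor}=\frac{4e^*}{\theta}.
\]

Let $h$ be as in Proposition~\ref{prop:block}(b), and suppose that $i$ will conform from the next block on. Deviating at $h$ lowers her expected discounted sum of payoffs, measured from the start of the current block, by at least
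\[
\xi-\frac{4e^*}{\theta}-o(1),
\]
where $o(1)$ refers to $\delta\to1$ for fixed $\lambda$ and is uniform in $h$. Both $\xi$ and $\theta$ are at least $e^{-O(\lambda)}$. We can therefore fix $\lambda$, and then $\delta^*$, so that this amount is positive for all $\delta>\delta^*$ and all players.

Let $\sigma_i'$ be any pure strategy. Let $\sigma_i^b$ follow $\sigma_i'$ through block $b$ and conform afterwards, so that $\sigma_i^{-1}$ is equivalent to $\sigma_i$. Conditioning on the first deviation within block $b$ gives
\[
V_i(\sigma_i^b,\sigma_{-i})\le V_i(\sigma_i^{b-1},\sigma_{-i}).
\]
The inequality is strict if $\sigma_i'$ deviates in block $b$ with positive probability. If $\sigma_i'$ is not equivalent to $\sigma_i$, this happens for some $b$, by (R1). Letting $b\to\infty$ gives $V_i(\sigma_i',\sigma_{-i})<V_i(\sigma)$. So $\sigma$ is a strict equilibrium.

Finally, \eqref{eq:bellman} gives $|(1-\delta^T)\mathcal D_0-w_iT|\le e^*$. Since $\Phi_i$ and the payoffs in block $0$ are bounded for fixed $\lambda$, the quantity $\limsup_{\delta\to1}|V_i(\sigma)-w_i|$ is negligible. Choosing $\lambda$ and then $\delta^*$ large enough, we also have $\|V(\sigma)-w\|\le\eps/2$ for all $\delta>\delta^*$. \qed

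\subsection{Proof of Proposition~\ref{prop:anti}}

Let $\sigma$ be a strict equilibrium. Suppose inductively that each player's actions before period $t$ are the same along all of her consistent histories. Her signals before $t$ are then independent of the others' histories. She therefore faces the same continuation problem at all her consistent histories of length $t-1$, and the continuation of $\sigma_i$ is optimal at each. If $\sigma_i$ prescribed different actions at two of them, using one continuation at both would give a non-equivalent strategy with the same payoff. This contradicts strictness.

Hence no player's actions depend on her signals. By (R1), a deviation leaves the others at consistent histories, so it does not change their future actions. Each period's profile must then be a Nash equilibrium of $G$. \qed

\subsection{Proof of Theorem~\ref{thm:learn}}

Norms in this proof are Euclidean. Let $\Psi_i$ be the set of pure $\ell$-recall strategies equivalent to $\sigma_i$. Against any $\pi_{-i}$, they all earn the same payoff $V_i^*(\pi)$. Let $m_i$ be the mass that $\pi_i$ puts outside $\Psi_i$. The nearest point $\bar\pi\in\Psi(\sigma)$ to $\pi$ removes this mass and adds $m_i/|\Psi_i|$ to each coordinate in $\Psi_i$. Put $\mathcal L(\pi)=\|\pi-\bar\pi\|^2$, so that $\mathcal L(\pi)\le2\sum_im_i^2$.

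By strictness and finiteness, there are $r,c_1>0$ such that, whenever $\mathcal L(\pi)\le r$, every strategy outside $\Psi_i$ earns at most $V_i^*(\pi)-c_1$. We claim that, after decreasing $r$, there is $c_2>0$ with
\begin{equation}\label{eq:drift}
\langle v_i(\pi),\pi_i-\bar\pi_i\rangle\le-c_2\,m_i^{1+q_i}\qquad\text{whenever }\mathcal L(\pi)\le r .
\end{equation}
If $q_i=0$, the left-hand side equals $\sum_{e\notin\Psi_i}\pi_{i,e}(V_i(e,\pi_{-i})-V_i^*)\le-c_1m_i$.

If $q_i>0$, then $V_i^*-\bar V_i$ is at least a constant times $m_i^{q_i}$, and it is at most $c_1$ for small $r$. The coordinates outside $\Psi_i$ then contribute nothing positive. Those in $\Psi_i$ contribute
\[
-\frac{m_i}{|\Psi_i|}(V_i^*-\bar V_i)\sum_{e\in\Psi_i}\pi_{i,e}^{q_i},
\]
and the last sum is bounded below for small $r$. This proves \eqref{eq:drift}.

Projection does not increase the distance to $\bar\pi_t$. Hence
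\[
\mathcal L(\pi_{t+1})\le\mathcal L(\pi_t)+2\gamma\gamma_t\langle v(\pi_t),\pi_t-\bar\pi_t\rangle+\Xi_t,
\]
where
\[
\Xi_t=2\gamma\gamma_t\langle\hat v_t-v(\pi_t),\pi_t-\bar\pi_t\rangle+\gamma^2\gamma_t^2\|\hat v_t\|^2 .
\]
By \eqref{eq:steps}, the series $\sum_t\Xi_t$ is the sum of a martingale with variance $O(\gamma^2)$ and a series whose absolute sum has expectation $O(\gamma)$. It therefore converges almost surely. By the inequalities of Doob and Markov, for small $\gamma$ all its partial sums are at most $r/2$ with probability at least $1-\eta$.

Take $\mathcal U=\{\pi:\mathcal L(\pi)<r/2\}$. On the event just described, induction and \eqref{eq:drift} give $\mathcal L(\pi_t)\le r$ for all $t$. The sequence $\mathcal L(\pi_t)-\sum_{s<t}\Xi_s$ is then bounded and non-increasing. So $\mathcal L(\pi_t)$ converges, and $\sum_t\gamma_t\sum_im_{i,t}^{1+q_i}<\infty$. Since $\sum_t\gamma_t=\infty$, the limit is zero. By continuity $V(\pi_t)\to V(\sigma)$, which is within $\eps$ of $w$. \qed

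\end{document}
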